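# A Second-Moment Proof of a Corrected Regret Bound for Tree-Based Contextual Learning With Locally Private Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Zhou, Qiu and Wu state a sublinear regret bound for LCOL, a tree-based contextual bandit algorithm with randomized response. We show that the bound is false under the standard reading of their Lipschitz assumption, and vacuous under the literal reading. We then give a short proof of a corrected theorem for a modified algorithm, which privatizes the feedback instead of the recommended record. Assume that the contexts lie in $[0,1]^{d_c}$ and are fixed in advance, and that the mean feedback is Lipschitz in the context and weakly Lipschitz in the record. Assume also that the near-optimality dimension is at most a known $d_0$. With $d=d_c+d_0$, the expected regret is then $O(t^{(d+1)/(d+2)})$, with no logarithmic factor. The only probabilistic tool is the orthogonality of martingale differences. A matching lower bound determines the exponents for which the printed inequality can be guaranteed for large $t$.**

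***Index Terms*—Contextual online learning, local differential privacy, near-optimality dimension, randomized response, regret.**

## I. Introduction

### A. Motivation

A diagnosis support system observes a patient's context, recommends a medical diagnosis record (MDR), and learns from the outcome. Liu *et al.* [1] propose such a system, LCOL, for coronary heart disease. Their main result, [1, Theorem 3], bounds its expected regret. A simpler proof of that result has to deal with three issues.

1) *Location of the noise:* The pseudocode of LCOL recommends the output of randomized response. This causes linear regret.

2) *Size of the exponent:* The advertised rate improves as the context dimension grows, whereas the best possible rate gets worse.

3) *Confidence bounds:* The usual proofs for tree algorithms make all estimates accurate simultaneously. This takes exponential tail inequalities and a union bound over nodes and times.

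Because of the first two issues, **we do not prove the theorem as stated for LCOL: in its intended sense it is false.** Under the assumptions of Section III, our contributions are the following.

1) We give an algorithm whose indices are assigned once and never updated, and we bound its regret using only the variance of the reports (Theorem 2). Given $d_0$, it attains the rate $t^{(d+1)/(d+2)}$ (Corollary 1).

2) We show that recommending perturbed records can cost linear regret (Proposition 1), and that no algorithm improves on our rate in the worst case (Theorem 3).

3) For the modified algorithm and large $t$, we recover the printed inequality, with its constants, whenever its exponent is at least $(d+1)/(d+2)$. For smaller exponents no algorithm can guarantee it (Corollary 2).

Section II reviews earlier work and Section III fixes the model. Section IV contains the algorithm and the main proof. Section V compares the result with the printed bound. Sections VI and VII give limitations and conclusions.

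## II. Related Work

Adaptive discretization with regret guarantees was developed in the zooming algorithm [2] and in HOO [3]. The weak Lipschitz condition and its use in Lemma 1(a) come from [3]. We use the partition-based near-optimality dimension of [4]. Hou *et al.* [5] give a contextual version of HOO that precedes LCOL.

The closest proof is Slivkins' analysis of contextual zooming [6], which gives the same exponent, with a logarithm and without privacy. We borrow three of its ideas: partitioning contexts and actions jointly, bounding the selected region through its parent, and counting near-optimal regions. Splitting a node after a depth-dependent quota appears in HCT [7]. Children inherit their parent's estimate in [8].

The analyses in [2], [6], [7] work on a high-probability event on which the estimates are accurate, as does the recent elimination analysis [9]. Lu *et al.* [10] need only moment assumptions, but they build confidence bounds from robust estimators. We use plain averages and charge each squared error directly to the regret. Paying for underestimation in expectation, and so removing a logarithm, is familiar from MOSS [11]. We are not aware of an earlier tree analysis that uses second moments alone.

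Randomized response is due to Warner [12]. Its application to bandit feedback follows [13], [14]. Protecting the contexts as well leads to worse rates [15]. Our lower bound adapts the standard argument of [16], which was used for Lipschitz contexts in [6], [17].

The proofs of [1] are in a separate supplement that we have not seen. We use none of the results of [1].

## III. System Model

### A. Context and Feedback Model

The contexts $c_1,c_2,\ldots\in\mathcal C=[0,1]^{d_c}$, where $d_c\ge1$, are arbitrary but fixed in advance. In round $s$ the learner sees $c_s$ and recommends a record $r_s\in\mathcal R$. Given the past and this choice, the feedback $f_s\in[0,1]$ has mean $\mu(c_s,r_s)$.

As in [1], every context $c$ has an optimal record $r^*(c)$. Put

$$\mu^*(c)=\mu(c,r^*(c)),\qquad \Delta(c,r)=\mu^*(c)-\mu(c,r),\qquad \Delta_s=\Delta(c_s,r_s).$$

The expected cumulative regret is $\mathbb E[CR(t)]=\mathbb E\sum_{s\le t}\Delta_s$. The blockchain and the edge network do not enter the bound of [1], so we omit them.

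### B. MDR Selection Model

The records are arranged in an infinite binary tree of sets $\mathcal R_{h,m}$, $1\le m\le2^h$. The root is $\mathcal R$, and each node is the disjoint union of its two children. Write $\mathcal D$ for diameter.

*Assumption 1 (Tree):* For some $\beta_1,\beta_2>0$ and $0<\alpha<1$,

$$\beta_1\alpha^h\le\mathcal D(\mathcal R_{h,m})\le\nu_h:=\beta_2\alpha^h.$$

*Assumption 2 (Lipschitz conditions):* For all contexts $c,c'$ and all records $r,r'$ in a common node $\mathcal R_{h,m}$,

$$|\mu(c,r)-\mu(c',r)|\le L\|c-c'\|_2,\tag{1}$$

$$|\mu(c,r)-\mu(c,r')|\le\max\{\mathcal D(\mathcal R_{h,m}),\Delta(c,r')\}.\tag{2}$$

*Assumption 3 (Near-optimality dimension):* There are $C_0\ge1$ and $d_0\ge0$ such that, for all $c$ and $h$, at most $C_0\alpha^{-hd_0}$ nodes of depth $h$ contain a record with $\Delta(c,r)\le\nu_h$.

Throughout, $d=d_c+d_0$ and $\eta=(d+1)/(d+2)$.

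*Remark 1:* These assumptions interpret [1] in three places.

- The printed form of (1) has a distance between records on the right. We use the distance between contexts, as in [5].
- The printed form of (2) lets $r'$ lie in any node. Taking $r'=r^*(c)$ and letting $h\to\infty$ then gives $\Delta\equiv0$. On that reading every algorithm has zero expected regret, and the theorem holds trivially. We require a common node.
- The dimension $d_0$ is named in [1] but not defined. Assumption 3 supplies a standard definition.

### C. The Printed Bound

Let $\beta,\zeta>0$ be the tuning parameters of [1], and put $\gamma=1/(d_c(1+\zeta))$. After collecting constants, [1, Theorem 3] asserts that $\mathbb E[CR(t)]\le U(t)$, where

$$U(t)=u_1t^{1-2\beta}(\ln t)^\beta+u_2t^{-d_0\gamma}(\ln t)^{1+d_0\gamma}+u_3t^{(2-d_0)\gamma}(\ln t)^{1+(2+d_0)\gamma}.\tag{3}$$

The coefficients $u_i>0$ are explicit functions of the parameters and of a balance factor $\varrho$. We treat $\varrho$ as a constant, as [1, Remark 3] does in reading off the rate. Privacy enters through a factor $(n+\varepsilon)/\varepsilon^2$ in $u_3$, where $\varepsilon>0$ is the privacy level and $n\ge2$ is the alphabet size. Define

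$$\theta=\max\{1-2\beta,\ (2-d_0)\gamma\}.$$

## IV. Proposed Algorithm

### A. Algorithm Description

*1) Reports:* Randomized response on $n$ symbols returns its input with probability $p$, and each other symbol with probability $\bar p$, where

$$p=\frac{e^\varepsilon}{n-1+e^\varepsilon},\qquad \bar p=\frac1{n-1+e^\varepsilon}.$$

This is the design matrix of [1]. The patient inputs symbol 1 with probability $f_s$ and symbol 2 otherwise, and reports the output $q_s$. The learner computes

$$Y_s=\frac{\mathbb I\{q_s=1\}-\bar p}{p-\bar p}.$$

*2) Cells:* Let $j_h$ be the least integer $j\ge0$ with $L\sqrt{d_c}\,2^{-j}\le\nu_h$. A *cell* of depth $h$ is a product $Q\times\mathcal R_{h,m}$, where $Q$ belongs to the dyadic partition of $\mathcal C$ into cubes of side $2^{-j_h}$. Its children are the cells of depth $h+1$ inside it.

*3) Quotas:* Given an integer $H\ge0$, put

$$\sigma^2=1+\frac{n+\varepsilon}{\varepsilon^2},\qquad k_h=\left\lceil\sigma^2\alpha^{-h-H-|h-H|/2}\right\rceil.\tag{4}$$

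The number being rounded is at least 1, so rounding at most doubles it.

> **Algorithm 1.** Activate all cells of depth 0, with index $+\infty$. In each round $s$:
>
> 1. Among the active cells whose cube contains $c_s$, select a cell $B_s$ of largest index. Let $h$ be its depth.
> 2. Recommend any $r_s$ with $(c_s,r_s)\in B_s$, and obtain $Y_s$.
> 3. If $B_s$ has now been selected $k_h$ times, retire it and activate its children. Give each child the index $\bar Y+3\nu_h$, where $\bar Y$ is the average of the $k_h$ values obtained in $B_s$.

The active cells always form a finite partition of $\mathcal C\times\mathcal R$.

### B. Privacy Analysis

*Theorem 1:* The report $q_s$ is $\varepsilon$-locally differentially private with respect to $f_s$. Given the past and the choices $B_s,r_s$, the error $\xi_s=Y_s-\mu(c_s,r_s)$ has mean zero and variance at most $\sigma^2$.

*Proof:* Whatever $f_s$ is, each output has probability in $[\bar p,p]$, and $p/\bar p=e^\varepsilon$. Since $\mathbb P(q_s=1\mid f_s)=\bar p+(p-\bar p)f_s$, the error has mean zero. Its variance is at most

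$$\frac{p}{(p-\bar p)^2}=\frac{n}{4\sinh^2(\varepsilon/2)}+1+\frac1{e^\varepsilon-1}\le\frac n{\varepsilon^2}+1+\frac1\varepsilon=\sigma^2.\qquad\blacksquare$$

### C. Regret Analysis

We first record three deterministic facts. Let $\ell$ be the least integer with $\alpha^{-\ell}\ge24/\alpha$, and set

$$\Lambda=\max\{1,2L\sqrt{d_c}/\beta_2\},\quad A=2^\ell C_0\Lambda^{d_c},\quad W=4\alpha^{-3/2}(2/\alpha)^{d_c},\quad \Gamma=\frac1{1-\sqrt\alpha}.$$

*Lemma 1:* Under Assumptions 1–3, the following hold for every $h\ge0$.

(a) If $(c,r)$ and $(c',r')$ lie in one cell of depth $h$, then

$$\mu^*(c)-2\Delta(c,r)-2\nu_h\le\mu(c',r')\le\mu^*(c)-\tfrac12\Delta(c,r)+\tfrac32\nu_h.$$

(b) At most $A\alpha^{-hd}$ cells of depth $h$ contain a point with $\Delta\le22\nu_h/\alpha$.

(c) The children of a cell of depth $h$ are selected at most $Wk_h$ times in total.

*Proof:* (a) By (2), $\Delta(c,r)\le2\Delta(c,r')+\nu_h$, and likewise with $r$ and $r'$ exchanged. By (1), $\mu(c',r')$ is within $\nu_h$ of $\mu^*(c)-\Delta(c,r')$. Both inequalities follow.

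(b) Minimality of $j_h$ gives $2^{j_h}\le\Lambda\alpha^{-h}$, so there are at most $(\Lambda\alpha^{-h})^{d_c}$ cubes. It suffices to show that each cube $Q$ contributes at most $2^\ell C_0\alpha^{-hd_0}$ cells. This is clear if $h<\ell$. Otherwise fix $c_Q\in Q$. Since $\Delta$ is $2L$-Lipschitz in the context, the node of each contributing cell contains a record with $\Delta(c_Q,r)\le24\nu_h/\alpha\le\nu_{h-\ell}$. Apply Assumption 3 to the ancestors of these nodes at depth $h-\ell$, each of which has $2^\ell$ descendants at depth $h$.

(c) Minimality of $j_{h+1}$ gives $2^{j_{h+1}-j_h}\le2/\alpha$, so there are at most $2(2/\alpha)^{d_c}$ children. Each has quota $k_{h+1}\le2\alpha^{-3/2}k_h$. ∎

*Theorem 2:* In the model of Section III, under Assumptions 1–3, Algorithm 1 satisfies

$$\mathbb E[CR(t)]\le C_1\,t\,\alpha^H+C_2\,\sigma^2\alpha^{-H(d+1)}\tag{5}$$

for all $t\ge1$ and $H\ge0$, where $C_1=22\beta_2+(W+2\Gamma)/\beta_2$ and $C_2=44A\Gamma\beta_2/\alpha$.

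*Proof:* Call round $s$ *cheap* if $\Delta_s\le22\nu_h/\alpha$, where $h$ is the depth of $B_s$. We count the cheap rounds and pay for the others with squared estimation errors.

*Step 1: Cheap rounds.* Those with $h>H$ cost at most $22\beta_2\alpha^H$ each. By Lemma 1(b), (4) and $d\ge1$, those with $h\le H$ cost in total at most

$$\sum_{h\le H}A\alpha^{-hd}\,k_h\,\frac{22\nu_h}\alpha\le\frac{44A\beta_2\sigma^2}{\alpha}\,\alpha^{-H(d+1)}\sum_{h\le H}\alpha^{(H-h)(d-1/2)}\le C_2\sigma^2\alpha^{-H(d+1)}.$$

*Step 2: Squared errors.* For any cell $B$, of depth $h$, let $N_B\le k_h$ be the number of times it is selected up to round $t$. Put

$$e_B=\frac1{k_h}\sum_{s\le t}\mathbb I\{B_s=B\}\,\xi_s,\qquad Z_B=\frac{e_B^2}{\nu_h}.$$

By Theorem 1 the summands are martingale differences, hence orthogonal. Therefore

$$\mathbb E Z_B\le\frac{\sigma^2\,\mathbb EN_B}{k_h^2\nu_h}\le\frac{\alpha^{H+|h-H|/2}}{\beta_2}\cdot\frac{\mathbb EN_B}{k_h}.\tag{6}$$

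If $B$ is retired by round $t$, the index of its children is an average of values of $\mu$ on $B$, plus $e_B+3\nu_h$. Also $|e_B|\le\nu_h+Z_B/4$, by the AM–GM inequality.

*Step 3: One comparison of indices.* Suppose that round $s\le t$ is not cheap. By (2), every gap is at most $\nu_0$. So $B_s$ has depth $h\ge1$, and it has a parent $P_s$. The depth-0 cell over $c_s$ has then been retired. Hence the active cell $B_s^*$ containing $(c_s,r^*(c_s))$ also has a parent $P_s^*$.

Apply the lower bound of Lemma 1(a) in $P_s^*$ at $(c_s,r^*(c_s))$, and the upper bound in $P_s$ at $(c_s,r_s)$. With Step 2 and the selection rule, this gives

$$\mu^*(c_s)-\tfrac14Z_{P_s^*}\le\operatorname{index}(B_s^*)\le\operatorname{index}(B_s)\le\mu^*(c_s)-\tfrac12\Delta_s+\tfrac{11}2\nu_{h-1}+\tfrac14Z_{P_s}.$$

Since $\Delta_s>22\nu_{h-1}$, we conclude that

$$\Delta_s\le Z_{P_s}+Z_{P_s^*}.\tag{7}$$

*Step 4: Summation.* Sum (7) over the rounds that are not cheap. By Lemma 1(c), a cell of depth $h$ occurs as $P_s$ at most $Wk_h$ times. By (6), the first terms therefore contribute in expectation at most

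$$\frac{W\alpha^H}{\beta_2}\sum_B\mathbb EN_B=\frac{W\alpha^Ht}{\beta_2}.$$

The second term of (7) is at most the sum of $Z_B$ over all cells containing $(c_s,r^*(c_s))$. This family is nonrandom and has one cell of each depth. By (6) and $N_B\le k_h$, the sum has expectation at most

$$\frac{\alpha^H}{\beta_2}\sum_{h\ge0}\alpha^{|h-H|/2}\le\frac{2\Gamma\alpha^H}{\beta_2}$$

in each round. Adding these contributions to Step 1 proves (5). ∎

*Corollary 1:* Under the same assumptions, restart Algorithm 1 in epochs of lengths $T=1,2,4,\ldots$. In each epoch use the least $H\ge0$ with $\alpha^H\le(\sigma^2/T)^{1/(d+2)}$. Then, for all $t\ge1$,

$$\mathbb E[CR(t)]\le3\left(C_1+C_2\alpha^{-d-1}\right)\left(1+\frac{n+\varepsilon}{\varepsilon^2}\right)^{\frac1{d+2}}t^{\frac{d+1}{d+2}}.\tag{8}$$

*Proof:* Put $x=(\sigma^2/T)^{1/(d+2)}$. If $x\le1$, then $\alpha x\le\alpha^H\le x$, and (5) bounds the regret of the epoch by $(C_1+C_2\alpha^{-d-1})Tx$. If $x>1$, the same bound holds because the regret is at most $T$ and $C_1\ge1$. Every epoch begun by round $t$ has $T\le t$. Since $\eta\ge2/3$, these epochs satisfy $\sum T^\eta\le t^\eta/(1-2^{-\eta})\le3t^\eta$. ∎

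*Remark 2:* Inequality (7) holds on every sample path, however inaccurate the estimates are. This is what removes the tail inequality, the union bound and the good event used in [6]. The time-dependent confidence radii and the minimum over active regions in the index of [6] also disappear.

The saving is greater with privacy. Hoeffding's inequality would introduce the squared range of $Y_s$, which is quadratic in $n$. A confidence-bound proof needs a variance-sensitive inequality to obtain the linear dependence claimed in [1]. Here that dependence comes directly from (6).

## V. Comparison With the Printed Bound

### A. Recommending Perturbed Records

In the pseudocode of [1], the selected record is perturbed, secret-shared, reconstructed, and then recommended. The following example applies to any such procedure.

*Proposition 1:* There is an instance satisfying Assumptions 1–3 with $d_0=0$ on which the following holds. If every recommendation is the output of randomized response on a fixed set of $n\ge2$ distinct records, then $\mathbb E[CR(t)]=\Omega(t)$.

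*Proof:* Take $\mathcal R=[0,1)$ with its dyadic intervals, and $\mu(c,r)=1-r$. The assumptions hold with $\alpha=1/2$, $\beta_1=\beta_2=L=1$ and $C_0=2$. The largest of the $n$ records has some gap $g>0$. It is output with probability at least $\bar p$ in every round, so $\mathbb E[CR(t)]\ge g\bar p\,t$. ∎

This contradicts the printed bound whenever $U(t)=o(t)$.

### B. A Lower Bound for Every Algorithm

One could instead read the perturbation as affecting only the statistics of LCOL, as [1, Lemma 1] suggests. The next result does not depend on how the algorithm is read.

*Theorem 3:* Let $d_c\ge1$, $0<\alpha<1$ and $d_0\ge0$, with $\alpha^{-d_0}\le2$, and let $L=\beta_1=\beta_2=1$. There is a constant $C_0$, depending only on $\alpha$, with the following property. For every algorithm, even one that observes $f_s$, and every $t\ge1$, some instance satisfying Assumptions 1–3 has

$$\mathbb E[CR(t)]\ge\frac\alpha{64}\,t^\eta.$$

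Larger values of $d_0$ are never needed, since every binary tree satisfies Assumption 3 when $\alpha^{-d_0}=2$.

*Proof:* *Construction.* Let $\mathcal R=\{0,1\}^{\mathbb N}$. Two sequences whose longest common prefix has length $h$ are at distance $\alpha^h$. The nodes are the cylinder sets, so Assumption 1 holds.

Choose a closed set $K$ that meets exactly $M_h=2\lceil\alpha^{-(h-1)d_0}\rceil$ nodes at each depth $h\ge1$. This can be done level by level, because $M_1=2$ and $M_h\le M_{h+1}\le2M_h$. Note that $\alpha^{-hd_0}\le M_h\le4\alpha^{-hd_0}$.

Let $H\ge1$ be least with $\delta:=\alpha^H\le(2t)^{-1/(d+2)}$, and put $M=M_H$. List the points of $\mathcal C\cap\delta\mathbb Z^{d_c}$ as $x_1,\ldots,x_J$. Then $J\ge\delta^{-d_c}$, so

$$J\lfloor M/\delta^2\rfloor\ge\tfrac12\delta^{-(d+2)}\ge t.$$

We may therefore fix the first $t$ contexts so that $x_j$ occurs $m_j\le M/\delta^2$ times, with $\sum_jm_j=t$.

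Draw $v_1,\ldots,v_J$ independently and uniformly from the $M$ nodes of depth $H$ that meet $K$. Let the feedback be Bernoulli with mean

$$\mu(c,r)=\frac12-\frac14\operatorname{dist}(r,K)+\frac14\sum_{j=1}^J\mathbb I\{r\in v_j\}\left(\frac\delta2-\|c-x_j\|_2\right)_+.$$

*The assumptions.* The summands have disjoint supports in $c$, so (1) holds. On a node of depth $h$, the distance term varies by at most $\alpha^h/4$. The last term is constant on that node if $h\ge H$, and otherwise varies by at most $\delta/8\le\alpha^h/8$. Thus (2) holds.

For every $c$, the maximum is attained on $K$, and $\Delta(c,r)\ge\operatorname{dist}(r,K)/4$. Let $i$ be least with $\alpha^{-i}\ge4$. If $h>i$ and $\Delta(c,r)\le\alpha^h$, the node of depth $h-i$ containing $r$ meets $K$. Hence Assumption 3 holds with $C_0=2^{i+2}$, the case $h\le i$ being trivial.

*The regret.* Fix $j$ and all the nodes other than $v_j$. Let $\mathbb P_a$ be the law of the first $t$ rounds when $v_j=a$. Let $\mathbb P_0$ be the law when the $j$-th summand is deleted. Let $T_a$ count the rounds with context $x_j$ and record in $a$, so that $\sum_aT_a\le m_j$.

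The two models have different means only in the rounds counted by $T_a$. There the means differ by $\delta/8$ and lie in $[1/4,3/4]$. The chain rule for relative entropy and the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\delta^2\,\mathbb E_0T_a/12.$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then gives $\mathbb E_aT_a\le\mathbb E_0T_a+m_j\sqrt{\delta^2\mathbb E_0T_a/24}$. Averaging over $a$ and using concavity,

$$\frac1M\sum_a\mathbb E_aT_a\le\frac{m_j}M+m_j\sqrt{\frac{\delta^2m_j}{24M}}\le\frac34m_j.$$

Each round with context $x_j$ and record outside $v_j$ costs at least $\delta/8$. The regret averaged over $v_1,\ldots,v_J$ is therefore at least $\delta t/32$, and some choice of these nodes does at least as badly. Finally, $\delta\ge\alpha(2t)^{-1/(d+2)}$, so $\delta t/32\ge\alpha t^\eta/64$. ∎

### C. Range of Validity

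*Corollary 2:* Fix the parameters in (3).

(a) Suppose that $\theta\ge\eta$. Under Assumptions 1–3, the algorithm of Corollary 1 satisfies $\mathbb E[CR(t)]\le U(t)$ for all $t\ge t_0$. Here $t_0$ depends only on the parameters and $C_0$.

(b) Suppose that $\theta<\eta$ and the model parameters are as in Theorem 3. For every sufficiently large $t$, every algorithm has $\mathbb E[CR(t)]>U(t)$ on some instance. This remains true if $U$ is multiplied by any constant.

*Proof:* If $\theta\ge\eta$, then $U(t)/t^\eta\to\infty$. In the case of equality this follows from the positive powers of $\ln t$ in (3). Now apply (8). If $\theta<\eta$, then $U(t)/t^\eta\to0$, and Theorem 3 applies. ∎

*Remark 3:* Part (a) can be achieved without knowing $d_0$. The values of $d_0$ with $\theta\ge\eta$, if there are any, form an interval $[0,\bar d_0]$ determined by $\beta$, $\zeta$ and $d_c$. Tune the algorithm for $\bar d_0$. Assumption 3 still holds with this larger value, and $\eta(\bar d_0)\le\theta(\bar d_0)\le\theta(d_0)$.

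*Remark 4:* The rate advertised in [1, Remark 3] is $t^{(2-d_0)\gamma}$. It cannot be guaranteed for any $d_c\ge3$, because then $(2-d_0)\gamma<2/3<\eta$. The experiments of [1] use $d_c=\zeta=10$. With $d_0=0$, the advertised rate is $t^{1/55}$, while the optimal worst-case rate is $t^{11/12}$. For these values, (3) can be guaranteed for large $t$ exactly when $\beta\le1/24$.

## VI. Discussion

Our privacy guarantee differs from the one sought in [1]. It protects the feedback, while the learner sees the context and the recommended record. A copy of the record sent to an edge node can still be perturbed without affecting the regret, provided that the patient receives the original.

The simpler proof also has costs. It controls expected regret, whereas confidence-bound proofs also give strong high-probability statements. The rate (8) requires $d_0$, or an upper bound used in its place, whereas contextual zooming [6] adapts to the dimension. Finally, Step 4 requires that the contexts do not react to the learner. Random contexts drawn independently of the interaction are covered by conditioning on them.

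## VII. Conclusion

Under Assumptions 1–3, the regret bound of [1] is false in general. With contexts fixed in advance and randomized response applied to the feedback, a tree algorithm tuned to $d_0$ attains the optimal worst-case order $t^{(d+1)/(d+2)}$. Its analysis consists of a count of near-optimal cells, one comparison of indices and one second-moment estimate.

## References

[1] X. Liu, P. Zhou, T. Qiu, and D. O. Wu, "Blockchain-enabled contextual online learning under local differential privacy for coronary heart disease diagnosis in mobile edge computing," *IEEE J. Biomed. Health Inform.*, 2020, doi: 10.1109/JBHI.2020.2999497.

[2] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," in *Proc. STOC*, 2008.

[3] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," *J. Mach. Learn. Res.*, vol. 12, 2011.

[4] J.-B. Grill, M. Valko, and R. Munos, "Black-box optimization of noisy functions with unknown smoothness," in *Proc. NIPS*, 2015.

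[5] Y. Hou, P. Zhou, T. Wang, L. Yu, Y. Hu, and D. Wu, "Context-aware online learning for course recommendation of MOOC big data," arXiv:1610.03147, 2016.

[6] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, 2014.

[7] M. G. Azar, A. Lazaric, and E. Brunskill, "Online stochastic optimization under correlated bandit feedback," in *Proc. ICML*, 2014.

[8] S. R. Sinclair, S. Banerjee, and C. L. Yu, "Adaptive discretization for episodic reinforcement learning in metric spaces," arXiv:1910.08151, 2019.

[9] M. Potfer and V. Perchet, "Instance-dependent stochastic Lipschitz bandit," arXiv:2605.29748, 2026.

[10] S. Lu, G. Wang, Y. Hu, and L. Zhang, "Optimal algorithms for Lipschitz bandits with heavy-tailed rewards," in *Proc. ICML*, 2019, pp. 4154–4163.

[11] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

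[12] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, pp. 63–69, 1965.

[13] P. Gajane, T. Urvoy, and E. Kaufmann, "Corrupt bandits for preserving local privacy," arXiv:1708.05033, 2017.

[14] W. Ren, X. Zhou, J. Liu, and N. B. Shroff, "Multi-armed bandits with local differential privacy," arXiv:2007.03121, 2020.

[15] Y. Ma, F. Jiang, Z. Zhao, H. Yang, and Y. Yu, "Locally private nonparametric contextual multi-armed bandits," arXiv:2503.08098, 2025.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, pp. 48–77, 2002.

[17] T. Lu, D. Pál, and M. Pál, "Contextual multi-armed bandits," in *Proc. AISTATS*, 2010.
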